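# Shattering of the Solution Set of Complex Quadratic Systems with Full-Rank Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the set of all signals consistent with $m<n$ quadratic measurements $y_i=x^*A_ix$ of a vector $x\in\mathbb C^n$, where the $A_i$ are full-rank, rotation-invariant random matrices. We show that this set stays connected until only about $\sqrt n$ measurements are missing, and then shatters. Let $k=n-m$. With high probability, the set is connected if $k^2\ge(1+\epsilon)n\log_32$, and it has $2^n3^{-k^2}e^{o(n)}$ components if $k^2\le(1-\epsilon)n\log_32$. The proof gives the sharp connectivity threshold for an intersection of random real or Hermitian quadrics, together with a Lefschetz-type theorem above the threshold. Earlier works on such intersections either fix the number of equations or compute quantities, such as the volume and the Euler characteristic, that do not determine connectivity.

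## I. Introduction

Quadratic equations with high-rank coefficient matrices arise in distance geometry, unknown view tomography and power flow analysis. Motivated by these applications, Huang, Gupta and Dokmanić [1] studied the recovery of a nonzero $x\in\mathbb C^n$ from

$$y_i=x^*A_ix,\qquad i=1,\dots,m,\tag{1}$$

where the $A_i\in\mathbb C^{n\times n}$ are independent rotation-invariant sub-Gaussian matrices. They proved that spectrally initialized Wirtinger flow on the loss $\sum_i|z^*A_iz-y_i|^2$ finds $x$ up to a phase when $m>Cn$.

We ask what the measurements leave undetermined when there are too few of them. The global minimizers of the loss form the solution set

$$\mathcal S=\{z\in\mathbb C^n:\ z^*A_iz=y_i,\ i=1,\dots,m\}.$$

For $m\ge n$, this is almost surely the circle of phase shifts of $x$ [3]. For $m=n-k<n$, it is a manifold of real dimension $2k$. Can every solution then be deformed into $x$ without changing any measurement?

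The answer changes sharply at

$$k=\sqrt{n\log_32}\approx0.794\sqrt n .$$

Above this value $\mathcal S$ is connected with high probability. In particular, it is connected at every fixed sampling ratio $m/n<1$. Below this value it has $2^n3^{-k^2}e^{o(n)}$ components. As measurements are added, the number of components therefore stays at one, climbs to $2^{n+o(n)}$ during the last $O(\sqrt n)$ measurements, and returns to one at $m=n$.

### A. Prior art

Work on (1) and its Hermitian version has focused on identifiability and on the optimization landscape when $m$ is large enough for recovery [1]–[3].

Intersections of real quadrics have a separate literature. Larsen and Lindenstrauss [4] proved high connectivity when every form in the system has Witt index that is large in terms of the number of equations. Agrachev and Lerario [5] described the homology by a spectral sequence. Lerario and Lundberg [6] used it to study the Betti numbers of a *fixed* number of random quadrics.

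When the number of equations grows with the dimension, the average Euler characteristic is known [7], and Subag [8] proved that the volume of the solution set concentrates. Kent-Dobias [9] used the average Euler characteristic to propose a phase diagram for proportionally many equations. An exponentially large Euler characteristic can come from many components or from one component with many holes. For homogeneous quadrics, Theorem 1 below shows that there is a single projective component throughout the proportional regime. To our knowledge, neither the connectivity threshold nor its order of magnitude was known.

We borrow several ideas. In fixed dimension and high degree, Nazarov and Sodin [10] counted components by constructing small ones. In the same regime, Gayet and Welschinger [11], [12] bounded Betti numbers using pencils, Morse functions and random symmetric matrices of prescribed signature. Lemma 2 is a real version of Lefschetz's pencil argument [13]. Comparing a planted model with an unplanted one is standard for random constraint satisfaction [14]. The constant $\log 3$ comes from Dean and Majumdar [15].

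Our main new device is a splitting of the equations. It makes the rare event that creates a component depend on only $o(n)$ fresh equations, and these events are then independent enough for a sharp second-moment bound.

### B. Paper outline

Section II reduces (1) to an intersection of random Hermitian quadrics. Section III bounds the number of components from above and below, and combines the bounds into the main theorems. The lemmas are proved in the Appendix.

## II. Problem formulation

### A. Rotation-invariant measurement model

We assume that the $A_i$ are independent and almost surely nonzero, and that the law of the $2n^2$ real coefficients of each $A_i$ is orthogonally invariant. No tail assumption is needed. Rescaling $A_i$ does not change $\mathcal S$, so we may take the coefficients to be iid $\mathcal N(0,1)$.

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. A *standard form* is $h(z)=z^*Hz$, where $H$ is a standard Gaussian vector in the space of self-adjoint $n\times n$ matrices over $\mathbb F$ with inner product $\operatorname{tr}(HH')$. The real and imaginary parts of the functions $z^*A_iz$ are $2m$ independent standard forms over $\mathbb C$.

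We write $b_0$ for the number of connected components and $c,C$ for positive constants. "With high probability" means with probability tending to one as $n\to\infty$. All asymptotic statements are uniform in the number of equations.

### B. Intersections of random quadrics

Let $\beta=\dim_{\mathbb R}\mathbb F$. The projective space $\mathbb P$ of $\mathbb F^n$ has real dimension $N=\beta(n-1)$. We evaluate forms on $\mathbb P$ at unit representatives. The symbol $\perp$ applied to vectors of $\mathbb F^n$ refers to orthogonality over $\mathbb F$. All other subspaces, and their orthogonal projections $P_T$, are real.

We use the chart $w\mapsto[z+w]$, $w\in z^\perp$, and the invariant metric for which it is isometric at $0$. In the expansion

$$h(z+w)=h(z)+\langle\nabla h(z),w\rangle+w^*Hw,\tag{2}$$

the three terms are independent, $h(z)\sim\mathcal N(0,1)$, and $\nabla h(z)\sim\mathcal N(0,2I_N)$.

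For independent standard forms $h_0,h_1,h_2,\dots$, let

$$V_j=\{z\in\mathbb P:\ h_1(z)=\dots=h_j(z)=0\},\qquad V_0=\mathbb P .$$

By Sard's theorem, these equations are almost surely transversal. At $z\in V_j$, let $J$ be their $j\times N$ Jacobian, $T=\ker J$ the tangent space, and $\Delta=\det(JJ^{\mathsf T})^{1/2}$. For a weight $\phi_z\ge0$, which may depend on the forms, put

$$W_j[\phi]=\frac{(2\pi)^{j/2}}{\operatorname{vol}\mathbb P}\int_{V_j}\frac{\phi_z}{\Delta}\,d\mathrm{vol}.$$

For $j<N$, the Kac–Rice formulas [18] read

$$\mathbb EW_j[\phi]=\mathbb E[\phi_z\mid z\in V_j],\qquad 
\mathbb EW_j[\phi]^2=\int_0^1\mathbb E[\phi_z\phi_{z'}\mid z,z'\in V_j]\,\nu_j(du).\tag{3}$$

Here $z$ is uniform, $(z,z')$ is a uniform pair with $|z^*z'|^2=u$, and the conditioning is Gaussian conditioning of the forms. The measure $\nu_j$ is the $\mathrm{Beta}(\beta/2,N/2)$ law of $u$ multiplied by $(1-u^2)^{-j/2}$:

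$$\nu_j(du)=\frac{u^{\beta/2-1}(1-u)^{(N-j)/2-1}(1+u)^{-j/2}}{\mathrm B(\beta/2,N/2)}\,du .\tag{4}$$

This density is largest for $j=N-1$. Substituting $u=2v/N$ on $[0,1/2]$ and using dominated convergence, with an exponentially small remainder on $[1/2,1]$, gives

$$\int_0^1e^{au}\,\nu_j(du)\le1+o(1)\qquad\text{if }0\le a=o(N).\tag{5}$$

Let $\bar\Delta$ be the mean of $\Delta$ at a fixed point. The first formula in (3) also holds for $j=N$. With $\phi=\Delta$ it gives

$$\mathbb E\operatorname{vol}V_j=\frac{\bar\Delta\operatorname{vol}\mathbb P}{(2\pi)^{j/2}}
=2^{j/2}\,\frac{\operatorname{vol}S^{N-j}\,\operatorname{vol}\mathbb P}{\operatorname{vol}S^N}
=2^{N/2}e^{O((N-j+1)\log N)}.\tag{6}$$

Let $B_T$ denote the real symmetric matrix of a standard form restricted to a subspace $T$. If the columns of $U$ are a real orthonormal basis of $T$, then $U^*U=I+\sqrt{-1}\,\Omega$, where $\Omega$ is antisymmetric and $\|\Omega\|\le1$. For symmetric $S$,

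$$\operatorname{Var}\operatorname{tr}(B_TS)=\|USU^*\|_F^2=\|S\|_F^2-\operatorname{tr}(S\Omega S\Omega).\tag{7}$$

When $\Omega=0$, which always holds over $\mathbb R$, the matrix $B_T$ is a standard Gaussian symmetric matrix $G_r$ of size $r=\dim T$. Write $\operatorname{ind}$ for the number of negative eigenvalues. We use the known limits

$$\lim_{r\to\infty}\frac{\log\Pr(G_r\succeq0)}{r^2}
=\lim_{\delta\downarrow0}\limsup_{r\to\infty}\frac{\log\Pr(\operatorname{ind}G_r\le\delta r)}{r^2}
=-\frac{\log3}{4}.\tag{8}$$

They follow from the large deviation principle for the spectrum [16], its version on a half-line [17], and the constrained minimum computed in [15].

We also use standard bounds on Gaussian singular values [20], [21] and the following concentration facts [19]. A $1$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(\varphi-\mathbb E\varphi)}\le e^{C\lambda^2}$, also after conditioning on a convex set. For Haar measure on $SO(s)$ with the Frobenius metric, the bound is $e^{C\lambda^2/s}$.

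### C. Removing the signal

Take $\mathbb F=\mathbb C$ and $M=2m-1$. By scaling and unitary invariance, we may assume that $x$ is a uniformly random unit vector. Given $x$, the vector $y\in\mathbb C^m\cong\mathbb R^{2m}$ is independent of the parts of the $2m$ Hermitian matrices orthogonal to $xx^*$.

Rotate the equations so that $y$ lies on the first axis. This gives forms $\tilde h_0,\dots,\tilde h_M$ which, given $x$ and $y$, are independent standard forms conditioned on $\tilde h_0(x)=\|y\|$ and on $\tilde h_l(x)=0$ for $l\ge1$. The map $z\mapsto[z]$ makes $\mathcal S$ a circle bundle over

$$\tilde V^+=\{z\in\tilde V:\tilde h_0(z)>0\},\qquad\text{where }\tilde V=\{\tilde h_1=\dots=\tilde h_M=0\}\subset\mathbb P .\tag{9}$$

Hence $b_0(\mathcal S)=b_0(\tilde V^+)$. The planted point $x$ has almost no effect on $\tilde V$.

**Lemma 1.** *For $m<n$, the law of $(\tilde h_1,\dots,\tilde h_M)$ is absolutely continuous with respect to that of $(h_1,\dots,h_M)$, and their total variation distance is $o(1)$.*

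## III. Connectivity analysis

We now study $V_M$ over either field, for any $M<N$. Its dimension is $d=N-M$. We proceed in three steps:

1. bounding the number of components by a count of critical points;
2. constructing small components that match this bound;
3. transferring the result to $\mathcal S$.

### A. Bounding the number of components

For $j<N$, consider the pencil

$$\mathcal C_j=\{(z,\theta)\in V_j\times[0,\pi]:\ h_{j+1}(z)\cos\theta+h_{j+2}(z)\sin\theta=0\}.$$

By Sard's theorem, $\mathcal C_j$ is almost surely a manifold and $\theta$ is a Morse function on it with no critical point on the boundary. Let $c_j^{(i)}$ be its number of critical points of index $i$. Homology has integer coefficients throughout.

**Lemma 2.** *If $i+j<N$, then $H_i(V_j,V_{j+1})$ is generated by at most $\sum_{l=0}^ic_{j+l}^{(i-l)}$ elements.*

Every member of the pencil is a homogeneous quadric. As a result, the Hessian at a critical point is a multiple of a *centered* Gaussian matrix, and a small index is very unlikely.

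**Lemma 3.** *For every $\alpha>0$ there is $\delta>0$ such that, for large $N$, all $D=N-j\ge1$ and all $i\le\max(1,\delta D)$,*

$$\mathbb E\,c_j^{(i)}\le2^{N/2}3^{-D^2/4}e^{\alpha N}+e^{-2N}.$$

### B. Constructing small components

Assume $1\le d\le2\sqrt N$, and set

$$D=2\lceil N^{0.6}/2\rceil,\qquad L=N-D,\qquad s=D-d-1,\qquad\eta=N^{-100}.$$

Split the $M=L+1+s$ equations into

$$f=(h_1,\dots,h_L),\qquad h=h_{L+1},\qquad g=(h_{L+2},\dots,h_M).$$

We look for points of $V_L$ where $\{h=0\}$ is close to a quadratic cone, and where $g$ slices this cone along a subspace on which its form is definite.

Call a symmetric $D\times D$ matrix $B$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ *balanced* if

$$\|B\|\le5\sqrt D,\qquad\|B\|_F\ge D/2,\qquad\max_i|\lambda_i+\lambda_{D+1-i}|\le\log N .$$

**Lemma 4.** *Uniformly over $D$-dimensional subspaces $T$, the matrix $B_T$ is balanced with high probability. If $B$ is any balanced matrix and $K$ is a uniform subspace of dimension $r\le3\sqrt N$, then*

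$$\Pr(B|_K\succeq I)\ge3^{-r^2/4}e^{-o(N)}.$$

At $z\in V_L$, define $\mu\in\mathbb R^L$ by $\nabla h=J^{\mathsf T}\mu+P_T\nabla h$. Let $B$ be the restriction to $T$ of the form $(h-\sum_l\mu_lh_l)/\sqrt{1+\|\mu\|^2}$. Call $z$ *good* if the following hold.

- **(G1)** $\sigma_{\min}(J)\ge1$, $\Delta\ge\bar\Delta/N$, and $B$ is balanced.
- **(G2)** $-2\eta\le h(z)\le-\eta$ and $\|P_T\nabla h(z)\|\le\eta$.
- **(G3)** $\|g(z)\|\le\eta^2$, the $s$ singular values of $dg(z)|_T$ lie in $[1/N,4\sqrt D]$, and $B\succeq I$ on the kernel $K$ of $dg(z)|_T$.
- **(G4)** $1\le h_0(z)\le2$.

**Lemma 5.** *Let $N$ be large, and suppose that the matrices of $h_0,\dots,h_M$ have Frobenius norm at most $N^2$. Then the number of components of $V_M$ that are diffeomorphic to $S^d$ and on which $h_0>0$ is at least the $D$-dimensional volume of the set of good points.*

Let $q_2=\Pr(\mathrm{G2}\mid f)$, $q_3=\Pr(\mathrm{G3}\mid f,h)$ and $q_4=\Pr(\mathrm{G4})$. Define

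$$\phi_z=(q_2q_3q_4)^{-1}\ \text{ if $z$ is good},\qquad\phi_z=0\ \text{ otherwise}.$$

The conditions involving $\eta$ have probability $e^{-O(D\log N)}$, and the singular value condition in (G3) has probability $1-o(1)$. The kernel $K$ is uniform, has dimension $d+1$, and is independent of $g(z)$ and of the singular values. Lemma 4 therefore gives

$$\phi_z\le\phi_{\max}=3^{d^2/4}e^{o(N)},\qquad\mathbb E[\phi_z\mid f]\le1.\tag{10}$$

**Lemma 6.** *We have $\mathbb E[\phi_z\mid z\in V_L]=1-o(1)$. For each fixed $\kappa\in(0,1)$, uniformly in $u=|z^*z'|^2\le1-\kappa$,*

$$\mathbb E[\phi_z\phi_{z'}\mid z,z'\in V_L]\le(1+o(1))\exp(C_\kappa N^{0.9}u).$$

### C. Establishing the threshold

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Let $V_M\subset\mathbb P$ be the intersection of $M$ independent standard quadrics over $\mathbb R$ or $\mathbb C$, of dimension $d=N-M\ge1$.*

1. *Suppose $d^2\ge(1+\epsilon)\,2N\log_32$. There is $c=c(\epsilon)>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, the map $H_i(V_M)\to H_i(\mathbb P)$ is an isomorphism for all $i\le cd$. In particular, $V_M$ is nonempty and connected.*

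2. *Suppose $d^2\le(1-\epsilon)\,2N\log_32$. With high probability,*
$$b_0(V_M)=2^{N/2}\,3^{-d^2/4}\,e^{o(N)}.$$
*The same estimate holds for the number of components that are diffeomorphic to $S^d$ and on which the independent form $h_0$ is positive.*

*Proof.* **Part 1: Connectivity.** Choose $\alpha$ small in terms of $\epsilon$, and take $\delta$ from Lemma 3. Then choose $c\le\min(\delta,1)/3$ so small that

$$2^{N/2}3^{-(1-c)^2d^2/4}e^{\alpha N}\le e^{-2cN}.$$

Put $i_0=\lfloor cd\rfloor+1$. If $j\le M-1+i_0$, then $N-j\ge(1-c)d$ and $i_0\le\delta(N-j)$. By Lemma 3 and a union bound, all $c_j^{(i)}$ with $j\le M-1+i_0$ and $i\le i_0$ vanish with probability at least $1-e^{-cN}$.

Lemma 2 then gives $H_i(V_j,V_{j+1})=0$ for $j<M$ and $i\le i_0$. Each inclusion $V_{j+1}\subset V_j$ is thus an isomorphism on homology in degrees below $i_0$.

**Part 2: Shattering.**

*a) Upper bound.* The exact sequence of the pair and Lemma 2 give

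$$b_0(V_{j+1})\le b_0(V_j)+c_j^{(1)}+c_{j+1}^{(0)}.$$

Hence $b_0(V_M)\le1+\sum_{j\le M}(c_j^{(0)}+c_j^{(1)})$. The upper bound follows from Lemma 3 and Markov's inequality, since $\alpha$ is arbitrary.

*b) Second moment.* Let $W=W_L[\phi]$. By (3) and Lemma 6, $\mathbb EW=1-o(1)$. Fix $\kappa>0$ with $2-\kappa>2^{1-\epsilon}$. By (5) and Lemma 6, the range $u\le1-\kappa$ contributes at most $1+o(1)$ to $\mathbb EW^2$. By (4) and (10), the remaining range contributes at most

$$CN(2-\kappa)^{-L/2}\phi_{\max}\le\Big(\frac{2^{1-\epsilon}}{2-\kappa}\Big)^{N/2}e^{o(N)}=o(1).$$

Chebyshev's inequality gives $W\ge1/2$ with high probability.

*c) Lower bound.* By (G1) and (6),

$$W\le N\phi_{\max}\,\frac{\operatorname{vol}\{\text{good points}\}}{\mathbb E\operatorname{vol}V_L}.$$

The good points therefore have volume at least $2^{N/2}3^{-d^2/4}e^{-o(N)}$. The norm hypothesis of Lemma 5 holds with high probability, and that lemma completes the proof. ∎

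We can now answer the question posed in the introduction.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Under the rotation-invariant measurement model (1), let $x\ne0$ and $k=n-m\ge1$. The following hold with high probability.*

1. *If $k^2\ge(1+\epsilon)n\log_32$, then $\mathcal S$ is connected.*
2. *If $k^2\le(1-\epsilon)n\log_32$, then $\mathcal S$ has $2^n3^{-k^2}e^{o(n)}$ components. The same estimate holds for the number of components diffeomorphic to $S^1\times S^{2k-1}$.*

*Proof.* Here $N=2n-2$, and $\tilde V$ in (9) has dimension $2k-1$. By Lemma 1, the conclusions of Theorem 1, with $\epsilon/2$ in place of $\epsilon$, hold for $\tilde V$ with high probability.

Let $Z=\tilde V\cap\{\tilde h_0=0\}$. This is the common zero set of the original $2m$ forms. It is therefore transversally cut out and has exactly the law of $V_{2m}$, of dimension $2k-2$.

A component of $\tilde V^+$ is either a whole component of $\tilde V$, or it has a boundary point in $Z$. In the second case it contains the positive half of a collar around a component of $Z$. That half-collar is connected, so there are at most $b_0(Z)$ components of the second kind.

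**Part 1.** With high probability both $\tilde V$ and $Z$ are nonempty and connected. There is then no component of the first kind, and at most one of the second kind. Since $x\in\tilde V^+$, there is exactly one.

**Part 2.** We have $b_0(\tilde V^+)\le b_0(\tilde V)+b_0(Z)$. Theorem 1 bounds both terms by $2^n3^{-k^2}e^{o(n)}$. When $k=1$ the set $Z$ is finite, and we bound it by (6) instead.

For the lower bound, take an independent $\zeta\sim\mathcal N(0,1)$ and put

$$h_0(z)=\tilde h_0(z)-(\|y\|-\zeta)|x^*z|^2 .$$

This is a standard form independent of $(\tilde h_1,\dots,\tilde h_M)$, and $h_0\le\tilde h_0$ with high probability. Each spherical component of $\tilde V$ on which $h_0>0$ is then a component of $\tilde V^+$. The spheres constructed in Lemma 5 lie in single charts, so the circle bundle is trivial over them. ∎

The same proof applies to real systems $y_i=x^{\mathsf T}A_ix$, with $N=n-1$ and $M=m-1$. Modulo sign, their solution set has connectivity threshold $n-m=\sqrt{2n\log_32}$.

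## IV. Conclusion

We located the point at which the solution set of a full-rank random quadratic system disconnects, and counted its components to exponential order beyond that point. The threshold balances the volume factor $2^n$ against the probability $3^{-k^2+o(k^2)}$ that a Gaussian Hessian of size $2k$ is definite.

Our estimates do not resolve the width of the critical window. In the shattered phase, they also leave open the higher Betti numbers and the size of the component that contains the true signal.

## Appendix: Proofs of the lemmas

### A. Proof of Lemma 1

Apply the first formula in (3) with $\phi$ equal to the indicator of an event. It shows that the planted law has density $W_M[1]$ with respect to the unplanted law. This density has mean one, and its second moment is at most $1+o(1)$ by (5). Hence $\mathbb E|W_M[1]-1|=o(1)$. ∎

### B. Proof of Lemma 2

Write $Y=V_{j+1}$ and $Z=V_{j+2}$, and set

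$$\mathcal A_0=(Y\times\{0\})\cup(Z\times[0,\pi]),\qquad\mathcal A=\mathcal A_0\cup(Y\times\{\pi\}).$$

Under the projection $\mathcal C_j\to V_j$, the preimage of $Y$ is $\mathcal A$, and $\mathcal C_j\setminus\mathcal A$ maps homeomorphically onto $V_j\setminus Y$. All the pairs are compact and triangulable. Therefore $H_i(\mathcal C_j,\mathcal A)\cong H_i(V_j,Y)$, and likewise $H_{i-1}(\mathcal A,\mathcal A_0)\cong H_{i-1}(Y,Z)$.

The set $\mathcal A_0$ deformation retracts onto $Y\times\{0\}$. The triple $(\mathcal C_j,\mathcal A,\mathcal A_0)$ thus gives an exact sequence

$$H_i(\mathcal C_j,Y\times\{0\})\to H_i(V_j,V_{j+1})\to H_{i-1}(V_{j+1},V_{j+2}).$$

By Morse theory, the first group has at most $c_j^{(i)}$ generators. Induction on $i$ finishes the proof. ∎

### C. Proof of Lemma 3

*a) Counting critical points.* Put $h_\theta=h_{j+1}\cos\theta+h_{j+2}\sin\theta$. For fixed $\theta$, the forms $h_\theta$ and $\dot h_\theta=\partial_\theta h_\theta$ are independent and standard.

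Given $V_j$, the critical points are the zeros of $(h_\theta,P_T\nabla h_\theta)$ on $V_j\times[0,\pi]$. This field has density $(2\pi)^{-1/2}(4\pi)^{-D/2}$ at zero. At a zero, write $\nabla h_\theta=J^{\mathsf T}\mu$. The Hessian of $h_\theta|_{V_j}$ is

$$\mathsf H=2\Big(h_\theta-\sum_l\mu_lh_l\Big)\Big|_T .$$

The Jacobian of the field is $|\dot h_\theta\det\mathsf H|$, and the Hessian of $\theta$ is $-\mathsf H/\dot h_\theta$. By (2), given all values and gradients at $z$, the matrix $\mathsf H$ has the symmetric law of $2\sqrt{1+\|\mu\|^2}\,B_T$.

Averaging over $V_j$ with (3) weights the law of $J$ by $\Delta$. Under this weighting, $JJ^{\mathsf T}/2$ is Wishart with $N+1$ degrees of freedom. The subspace $T$ remains uniform and independent of $(JJ^{\mathsf T},\mu)$. Since $\mu\sim\mathcal N(0,2(JJ^{\mathsf T})^{-1})$ given $J$, the variable $\|\mu\|^2$ is a ratio $\chi_j^2/\chi_{D+2}^2$ of independent variables. A beta integral gives

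$$\mathbb E(1+\|\mu\|^2)^{D/2}=\frac{\Gamma(N/2+1)}{\Gamma(j/2+1)\Gamma(D/2+1)}\le N^{CD}.$$

Gaussian moment bounds give $\|\det B_T\|_{L^N}\le N^{CD}$. By Kac–Rice, (6) and Hölder's inequality,

$$\mathbb E\,c_j^{(i)}\le2^{N/2}N^{CD}\Pr(\operatorname{ind}B_T\le i)^{1-1/N}.\tag{11}$$

*b) The case $D>10\sqrt N$.* The antisymmetric form $\Omega$ vanishes on a subspace of $T$ of dimension $\lceil D/2\rceil$. By (7), the restriction of $B_T$ to it is $G_{\lceil D/2\rceil}$. Restriction cannot increase the index, so (8) gives $\Pr(\operatorname{ind}B_T\le i)\le3^{-D^2/20}$ for small $\delta$. Then (11) is at most $e^{-2N}$.

*c) The case $D\le10\sqrt N$.* Now $N^{CD}=e^{o(N)}$. If $D^2\le\alpha N$, it suffices to bound the probability in (11) by one. Assume that $D^2>\alpha N$.

We have $\mathbb E\|\Omega\|_F^2\le D^2/(N-1)$, and $\|\Omega\|_F$ is a $2$-Lipschitz function of the frame $U$. Hence $\|\Omega\|_F\le\log N$ except with probability $e^{-cN\log^2N}$.

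On this event, $T$ has a subspace of dimension $D'\ge D-\log^4N$ on which $\|\Omega\|\le1/\log N$. By (7), the covariance of $B_T$ on that subspace lies between $1-\log^{-2}N$ and $1+\log^{-2}N$ times the identity. Its density is therefore at most $e^{CD^2/\log^2N}=e^{o(N)}$ times that of a multiple of $G_{D'}$. For small $\delta$, (8) gives

$$\Pr(\operatorname{ind}B_T\le i)\le3^{-D^2/4}e^{\alpha N/2}.$$

Substituting into (11) proves the lemma. ∎

### D. Proof of Lemma 4

*a) Typical forms are balanced.* By (7), the eigenvalues and the Frobenius norm of $B_T$ are $\sqrt2$-Lipschitz functions of a standard Gaussian vector. Also,

$$\mathbb E\|B_T\|_F^2=\tfrac12(D^2+D-\|\Omega\|_F^2)\ge D^2/2,$$

and $\mathbb E(\lambda_i+\lambda_{D+1-i})=0$ by symmetry. Concentration gives the last two conditions. The first follows from a $1/4$-net of size $9^D$, since the form is $\mathcal N(0,1)$ at each unit vector.

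*b) A definite Gaussian matrix.* Let $p_r=\Pr(G_r\succeq0)$ and condition on this convex event. By invariance, the conditional mean is $aI$ for some $a$. Applying Jensen's inequality to the exponential moments of $\operatorname{tr}G_r/\sqrt r$ gives $a\sqrt r\le\sqrt{2\log(1/p_r)}\le Cr$. Concentration and a net then give

$$\Pr(0\preceq G_r\preceq C\sqrt r\,I)\ge p_r/2 .$$

Translation by $bI$ multiplies the Gaussian density by $\exp(-b\operatorname{tr}G_r-b^2r/2)$. With $b=N^{0.22}$ we obtain

$$\Pr(N^{0.22}I\preceq G_r\preceq CN^{0.25}I)\ge p_r\,e^{-CN^{0.97}}.\tag{12}$$

*c) Slicing a balanced form.* Replace each $\lambda_i$ by $(\lambda_i-\lambda_{D+1-i})/2$. The resulting matrix $\bar B$ satisfies $\|B-\bar B\|\le\log N$ and has symmetric spectrum. In a suitable orthonormal basis,

$$\bar B=\begin{pmatrix}0&\Lambda\\ \Lambda&0\end{pmatrix},\qquad\Lambda\text{ diagonal},\quad\|\Lambda\|\le5\sqrt D,\quad\tau:=\|\Lambda\|_F\ge D/3 .$$

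Realize $K$ as the column space of $\binom XY$, where $X,Y$ are independent standard Gaussian $(D/2)\times r$ matrices. Let $\Lambda X=O\Theta$ be the polar decomposition. By concentration and a net, with probability at least $1/2$,

$$\|X\|\le C\sqrt D,\qquad\|\Theta-\tau I\|\le C\|\Lambda\|\sqrt r\le CN^{0.55}.$$

Fix such an $X$ and put $Z=O^{\mathsf T}Y$. The symmetric part of $Z$, its antisymmetric part, and $(I-OO^{\mathsf T})Y$ are independent. The first has the law of $G_r$. Thus, with probability at least $c\,p_re^{-CN^{0.97}}$, the symmetric part satisfies the event in (12), $\|Z\|\le CN^{0.25}$, and $\|Y\|\le C\sqrt D$. In that case,

$$X^{\mathsf T}\Lambda Y+Y^{\mathsf T}\Lambda X=\Theta Z+Z^{\mathsf T}\Theta\succeq(2\tau N^{0.22}-CN^{0.8})I\succeq cN^{0.82}I .$$

Since $X^{\mathsf T}X+Y^{\mathsf T}Y\preceq CD\,I$, we get $\bar B|_K\succeq cN^{0.22}I$, and so $B|_K\succeq I$. Finally, (8) gives $p_r=3^{-r^2/4}e^{o(N)}$ uniformly for $r\le3\sqrt N$. ∎

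### E. Proof of Lemma 5

Let $z$ be good, and put $R=N^5$ and $\rho=N^{-25}$. In the chart at $z$, write

$$(f,g)(z+w)=\Phi_0+\mathsf Jw+Q(w,w),\qquad\Big(h-\sum_l\mu_lh_l\Big)(z+w)=h(z)+\langle a,w\rangle+q(w).$$

These functions cut out $V_M$. By (G2) and (G3), we have $\|\Phi_0\|\le\eta^2$, $\|a\|\le\eta$, $\ker\mathsf J=K$, and $q(w)\ge\|w\|^2$ on $K$.

The norm hypothesis and (G1) give $\|\mu\|\le2N^2$, so $\|Q\|,\|q\|\le R$. Solving first for the $f$-coordinates and then for the $g$-coordinates within $T$ gives $\|\mathsf J^+\|\le R$.

Write $w=v+\gamma$, with $v\in K$ and $\gamma$ orthogonal to $K$. In the cylinder $\|v\|,\|\gamma\|\le5\rho$, the equation $(f,g)=0$ reads

$$\gamma=-\mathsf J^+\big(\Phi_0+Q(v+\gamma,v+\gamma)\big).$$

The right side has norm less than $\rho$ and is a contraction in $\gamma$ with constant $O(R^2\rho)$. The solutions therefore form a smooth graph $\gamma(v)$. The equation and its derivatives give

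$$\|\gamma(0)\|\le2R\eta^2,\qquad\|d\gamma\|=O(R^2\rho),\qquad\|d^2\gamma\|=O(R^2).$$

Let $\psi(v)$ be the value of $h-\sum_l\mu_lh_l$ on this graph. Then

$$\nabla^2\psi=2q|_K+O(R^3\rho)\succeq I,\qquad-3\eta\le\psi(0)<0,\qquad\|\nabla\psi(0)\|\le3\eta .$$

So $\psi$ is strongly convex, negative at $0$, and positive for $\rho\le\|v\|\le5\rho$. Its zero set is a $d$-sphere. This gives a component of $V_M$ within distance $2\rho$ of $z$, and $h_0\ge1-CN^2\rho>0$ on it.

Any other good point that produces the same component lies in the ball $\|w\|\le5\rho$. The contraction argument applied to $f$ alone shows that $V_L$ lies there in a graph over $T$ of slope at most one. This piece of $V_L$ has volume at most one. Each component thus accounts for at most one unit of volume of good points. ∎

### F. Proof of Lemma 6

*a) First moment.* Condition on $z\in V_L$. Since $\sqrt N-\sqrt L\to\infty$, we have $\sigma_{\min}(J)\ge1$ with high probability. The variable $\Delta$ is proportional to a product of independent variables $\chi_{D+1},\dots,\chi_N$. Markov's inequality for $1/\Delta$ gives

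$$\Pr(\Delta<\bar\Delta/N)\le\frac1N\prod_{i=D+1}^N\sqrt{\frac i{i-2}}=O(1/D).$$

Given the values and gradients of $f$ and $h$ at $z$, the matrix $B$ has the law of $B_T$. It is therefore balanced with high probability, also conditionally on (G2). Integrating out $h_0$, $g$ and $h$ gives $\mathbb E[\phi_z\mid z\in V_L]=1-o(1)$.

For the rest of the proof, condition on $z,z'\in V_L$ and let constants depend on $\kappa$. Choose representatives so that $z'=tz+\sqrt{1-u}\,e$, where $t=\sqrt u$ and $e\in z^\perp$ is a unit vector. Let $E=\{z,z'\}^\perp$, and let $T,T'$ be the two tangent spaces. Put

$$a=\max_{w\in T,\ \|w\|=1}|w^*z'|,\qquad a'=\max_{w'\in T',\ \|w'\|=1}|w'^*z| .$$

*b) Position of the tangent spaces.* We claim that

$$\Pr(\max(a,a')>N^{-0.18})\le e^{-cN^{0.64}}.\tag{13}$$

We also claim that, for a small constant $\delta_0>0$, the following holds except with probability $2e^{-2N}$:

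$$\|P_Ew\|\ge\delta_0\|w\|\ \text{ for all }w\in T,\qquad\operatorname{tr}(P_TP_{T'})\le N^{0.3}.\tag{14}$$

For each form $h_l$ in $f$, the second conditioning reads $t\langle\nabla h_l(z),e\rangle+\sqrt{1-u}\,h_l(e)=0$. It multiplies the variance of $\langle\nabla h_l(z),e\rangle$ by $(1-u)/(1+u)$ and leaves the other coordinates unchanged. Thus $T$ is obtained from a uniform subspace $T_0$ by stretching the direction $e$ by a factor in $[1,\sqrt{2/\kappa}]$.

It follows that $a\le C\|P_{\mathbb Fe}P_{T_0}\|_F$. The right side has mean $O(N^{-0.2})$, and the same argument applies to $a'$. Concentration gives (13).

If the first part of (14) fails, some unit vector of $\mathbb Fe$ is within $C\delta_0$ of $T_0$. The squared distance from a fixed unit vector to $T_0$ is $\mathrm{Beta}(L/2,D/2)$, so that distance is at most $b$ with probability at most $2^Nb^L$. A net of size $C/\delta_0$ bounds the failure probability by $e^{-2N}$ when $\delta_0$ is small.

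For the second part, let $S=T\cap E$ and $S'=T'\cap E$. Then

$$\operatorname{tr}(P_TP_{T'})\le\operatorname{tr}(P_SP_{S'})+2\beta .$$

We have $S=\ker Y$ and $S'=\ker(tY+\sqrt{1-u}\,Y')$ for independent standard Gaussian maps $Y,Y':E\to\mathbb R^L$. Given $S$, the restriction of $Y$ to the orthogonal complement of $S$ is an $L\times L$ matrix. Its density with respect to the standard Gaussian law is proportional to $|\det|^{D-\beta}$. The second moment of this density is

$$\prod_{i=1}^L\frac{\Gamma(i/2+D-\beta)\,\Gamma(i/2)}{\Gamma\big((i+D-\beta)/2\big)^2}\le e^{CD^2\log N}\le e^{CN^{1.2}\log N}.$$

If that restriction were standard Gaussian, $S'$ would be obtained from a uniform subspace $S_0$ by stretching $S$ by $(1-u)^{-1/2}$. We would then have $\operatorname{tr}(P_SP_{S'})\le\kappa^{-1}\|P_SP_{S_0}\|_F^2$. The norm $\|P_SP_{S_0}\|_F$ has mean $O(N^{0.1})$ and exceeds $N^{0.14}$ with probability at most $e^{-cN^{1.28}}$. Cauchy–Schwarz transfers this bound, with a smaller $c$, to the true law. This proves (14).

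*c) Correlation of the fresh equations.* Fix $f$ satisfying (14). As $w$ runs over an orthonormal basis of $T$, the matrices $zz^*$ and $(zw^*+wz^*)/\sqrt2$ form an orthonormal basis of a space $\mathcal L$. The coordinates of a fresh form in this basis are its value and $1/\sqrt2$ times its tangential gradient at $z$. Define $\mathcal L'$ at $z'$ in the same way, and let $\Sigma$ be the matrix of inner products between the two bases.

The entries of $\Sigma$ are

$$u,\qquad\sqrt2\,t\operatorname{Re}(w^*z'),\qquad\sqrt2\,t\operatorname{Re}(w'^*z),\qquad t\operatorname{Re}(w^*w')+\operatorname{Re}\big[(w^*z')(w'^*z)\big].$$

By (14),

$$\|\Sigma\|_F^2\le C(N^{0.3}u+a^2a'^2).\tag{15}$$

We also have $\|\Sigma\|\le1-c$. To see this, take a unit element $F=bzz^*+(zw^*+wz^*)/\sqrt2$ of $\mathcal L$, and put $e'=\sqrt{1-u}\,z-te$. Every element of $\mathcal L'$ has zero compression to $z'^\perp=\mathbb Fe'\oplus E$, whereas

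$$\|P_EFe'\|\ge\delta_0\sqrt{\kappa/2}\,\|w\|,\qquad|e'^*Fe'|\ge\kappa|b|-\sqrt2\|w\| .$$

Since $b^2+\|w\|^2=1$, one of these is at least a positive constant. Hence $\operatorname{dist}(F,\mathcal L')\ge c$, as required.

*d) Gaussian comparison.* Let $X,X'\in\mathbb R^{s\times(D+1)}$ be the coordinates of $g$ in the two bases. Diagonalize $\Sigma$ and drop the negative quadratic terms in the Gaussian density. This bounds the joint density of $(X,X')$, relative to independent copies, by

$$\exp\big(Cs\|\Sigma\|_F^2+\operatorname{tr}(X\tilde\Sigma X'^{\mathsf T})\big),\qquad\tilde\Sigma=\Sigma(I-\Sigma^{\mathsf T}\Sigma)^{-1}.\tag{16}$$

Given $f$ and $h$, condition (G3) at $z$ is invariant under $X\mapsto OX$ for $O\in SO(s)$. When (G3) holds at both points, $\|X\tilde\Sigma X'^{\mathsf T}\|_F\le CD\|\Sigma\|_F$. Average (16) over $O$, using concentration on $SO(s)$ and $s\ge D/2$. The probability that (G3) holds at both points is then at most $e^{CD\|\Sigma\|_F^2}$ times the product of the two probabilities.

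For (G2), the one-row version of (16) gives the factor $e^{C\|\Sigma\|_F^2+C\eta^2}$. For (G4), the scalar version gives $e^{Cu}$. These factors depend only on $f$. Integrating out $h_0$, $g$ and $h$ in this order and using (15), we obtain

$$\mathbb E[\phi_z\phi_{z'}\mid f]\le(1+o(1))\exp\big(CN^{0.9}u+CDa^2a'^2\big).$$

By (13) and $a,a'\le1$,

$$\mathbb E\,e^{CDa^2a'^2}\le e^{CN^{-0.12}}+e^{CN^{0.6}-cN^{0.64}}=1+o(1).$$

By (10), the event on which (14) fails contributes at most $2e^{-2N}\phi_{\max}$. This is $o(1)$ because $d\le2\sqrt N$. ∎
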